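# LAYERWIDTH: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hopkins's theorem that deciding whether a directed acyclic graph (DAG) has layerwidth at most a given integer is NP-complete. First, we condense the definition of a layer decomposition into one equation per arrow. Then we reduce from 3-PARTITION, using a graph that consists only of paths and pendant nodes. The same argument shows that the problem is NP-complete for polytrees, with or without constraints on the placement of cause and effect variables.

## 1 INTRODUCTION

Eiter and Lukasiewicz [1] showed that several queries about causes and explanations become tractable when the causal diagram can be cut into a suitable chain of small blocks. Hopkins [4] named such a chain a *layer decomposition*, and called the smallest achievable bound on the block size the *layerwidth* of the DAG. His main result is that the associated decision problem is NP-complete.

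His reduction builds a rigid chain of directed cliques, whose sizes leave an exactly calculated amount of room in each block. The argument is outlined in [4], with the details deferred to a technical report [5]. We know of no other proof.

In this paper, we show that neither the chain of cliques nor the exact calculation is needed. We begin by recalling layer decompositions and restating their definition as an equation. We then prove NP-completeness in full. The only result we assume is the strong NP-completeness of 3-PARTITION, which is also Hopkins's starting point. Finally, we compare the two reductions.

## 2 LAYER DECOMPOSITIONS

Let $G$ be a DAG with node set $V$. Following [1, 4], we call a list $((T^0,S^0),\dots,(T^k,S^k))$ a *layer decomposition* of $G$ when it has these properties:

- **D1.** The *blocks* $T^0,\dots,T^k$ partition $V$.
- **D2.** Each *interface* $S^i$ is a subset of $T^i$.
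- **D3.** For $i<k$, no arrow in either direction joins $T^0\cup\dots\cup T^{i-1}\cup(T^i\setminus S^i)$ to $T^{i+1}\cup\dots\cup T^k$.
- **D4.** All children of nodes of $S^i$ lie in $(T^i\setminus S^i)\cup S^{i-1}$, where $S^{-1}=\emptyset$.
- **D5.** For $i<k$, all parents of nodes of $S^i$ lie in $T^{i+1}$. Nodes of $S^k$ have no parents.

The *width* of the decomposition is the size of its largest block, and the *layerwidth* of $G$ is the minimum width of a layer decomposition. (The definition of width in [4] lets the index start at 1. This is a misprint: if $T^0$ were not counted, every node could be put there at no cost.)

For a list satisfying D1 and D2, define the *level* $\ell(v)$ of a node by $v\in T^{\ell(v)}$, and put $S=S^0\cup\dots\cup S^k$. The list is determined by $\ell$ and $S$, and in these terms the remaining three conditions collapse into one. The "only if" half of the next lemma is essentially Theorem 8 of [4], where it serves to prune a search tree. We prove both halves.

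**Lemma 1** *A list satisfying D1 and D2 is a layer decomposition if and only if every arrow $u\to v$ satisfies*

$$
\ell(u)-\ell(v)=\begin{cases}1 & \text{if } v\in S,\\ 0 & \text{if } v\notin S.\end{cases}\tag{$*$}
$$

**Proof** Assume D3–D5 and let $u\to v$ be an arrow. If $v\in S$, then D5 gives $(*)$. Suppose $v\notin S$. Then $\ell(u)>\ell(v)$ would violate D3 with $i=\ell(v)$. Likewise, $\ell(u)<\ell(v)$ would violate D4 if $u\in S$, and D3 with $i=\ell(u)$ if $u\notin S$. Hence $\ell(u)=\ell(v)$.

Conversely, $(*)$ says that each arrow runs either from some $T^i$ to $T^i\setminus S^i$ or from some $T^{i+1}$ to $S^i$. Neither kind of arrow is forbidden by D3, D4 or D5. ∎

In particular, all parents of a node have the same level, and the level drops by 0 or 1 along each arrow.

## 3 COMPLEXITY RESULTS

The two problems we consider are the following.

**LAYERWIDTH**
INSTANCE: A DAG $G$ and a positive integer $w$.
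QUESTION: Is the layerwidth of $G$ at most $w$?

**3-PARTITION**
INSTANCE: Positive integers $m$ and $D$, and a set $A$ of $3m$ items with integer sizes $s(a)$, where $D/4<s(a)<D/2$ and the sizes sum to $mD$.
QUESTION: Can $A$ be split into $m$ groups, each of total size $D$?

3-PARTITION is NP-complete even when all numbers are written in unary [3, problem SP15], and we use that encoding.

As in [4], we represent an item by a thin *arm* carrying a heavy *hand*, whose size is a large multiple of the size of the item. Hopkins credits the inspiration for his construction to the bandwidth reduction of Garey, Graham, Johnson and Knuth [2].

Given an instance of 3-PARTITION, we build $G$ in two steps.

1. Take a node $r$. For each item $a$, add an *arm*, which is a directed path
$$r=v_{a,m-1}\to v_{a,m-2}\to\dots\to v_{a,0}\to z_a .$$
Different arms share only $r$. Let $c=3m^2+2$, so that the arms have $c-1$ nodes in all.

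2. For each item $a$, add a *hand* $H_a$ of $c\,s(a)$ new nodes, each with a single arrow to $z_a$.

Set
$$w=cD+c-1 .$$
The graph has $c-1+cmD$ nodes and can be built in polynomial time. Its underlying undirected graph is a tree, so $G$ is a *polytree*, and in particular a DAG.

Intuitively, a hand cannot be split, its arm lets it reach just $m$ blocks, and all the arms together weigh less than one unit of item size.

**Theorem 1** *The items can be split into $m$ groups of total size $D$ each if and only if $G$ has layerwidth at most $w$.*

**Proof** Suppose that $G$ has a layer decomposition of width at most $w$. The node $v_{a,0}$ and the nodes of $H_a$ are all parents of $z_a$, so by $(*)$ they have a common level. A path of $m-1$ arrows leads from $r$ to $v_{a,0}$, so this level is one of the $m$ numbers
$$\ell(r),\ \ell(r)-1,\ \dots,\ \ell(r)-(m-1).$$
Sort the items into $m$ groups according to the levels of their hands. The hands of a group lie in one block, which has fewer than $c(D+1)$ nodes, so each group has total size at most $D$. The $m$ totals sum to $mD$, so each equals $D$.

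Conversely, let $A_0,\dots,A_{m-1}$ be a partition of $A$ into groups of total size $D$. For $a\in A_j$, we let the arm descend to level $j$ and then stay there. That is, we set
$$\ell(v_{a,t})=\max(t,j),\qquad \ell(x)=j\ \text{ for } x\in H_a\cup\{z_a\},$$
and of these nodes we put into $S$ exactly the $v_{a,t}$ with $t\ge j$. All arms agree that $\ell(r)=m-1$ and $r\in S$.

An arrow $v_{a,t+1}\to v_{a,t}$ with $t\ge j$ drops one level and ends in $S$. Every other arrow of the arm or hand of $a$ stays at level $j$ and ends outside $S$. Thus $(*)$ holds, and by Lemma 1 we have a layer decomposition with blocks $T^0,\dots,T^{m-1}$. Each block contains exactly $cD$ hand nodes and at most $c-1$ arm nodes, so the width is at most $w$. ∎

**Theorem 2** *LAYERWIDTH is NP-complete, even for polytrees.*

**Proof** The pair $(\ell,S)$ is a certificate of polynomial size, for which $(*)$ and the block sizes can be checked in polynomial time. Hence the problem is in NP. It is NP-hard for polytrees by Theorem 1. ∎

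In the causal application, the input also specifies a set $X$ of causes and a set $Y$ of effects, and the decomposition must satisfy $X\subseteq S^k$ and $Y\subseteq T^0$. Hopkins [4] states that this variant is NP-complete as well. Our reduction proves this with the same graph. Fix an item $b$, and take $X=\{r\}$ and $Y=\{z_b\}$. The first half of the proof of Theorem 1 applies to every decomposition, constrained or not. In the second half, number the groups so that $b\in A_0$. Then $r\in S^{m-1}$ and $z_b\in T^0$, as required. The extra constraints can be checked directly from the certificate.

## 4 COMPARISON WITH THE ORIGINAL REDUCTION

Besides arms and hands, the graph of [4] has a *body*, which is a chain of $m+2$ directed cliques. In our notation, but with a different value of $c$, its two end segments have $w$ nodes each and its $i$th inner segment has $w-(6i-3)-cD$ nodes. The proof outlined there must show that no segment is split, that the end segments enclose the arms and hands, and that the inner segments occupy distinct blocks. It must then fit the arms and hands into the remaining space, with no room to spare.

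Two observations remove these steps. First, arms that start at a common node already confine the hands to $m$ blocks, so the body can be discarded. Second, the width bound can include enough slack to hold *all* arm nodes in *any* block, without admitting one more unit of item size. We therefore never need to count the arm nodes in a particular block.

In addition, one common child suffices to hold a hand together, where [4] uses a directed clique. With the body gone, this makes the graph a polytree.

## 5 DISCUSSION

We have derived the NP-completeness of LAYERWIDTH from two features of layer decompositions: parents of a common child share a block, and a directed path advances by at most one block per arrow. The first turns items into indivisible sets of nodes, and the second limits the number of bins. Both features are present in polytrees, so computing an optimal layer decomposition is NP-hard even for singly connected causal diagrams. Our construction does rely on nodes with many parents, and it does not address DAGs of bounded in-degree.

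## References

[1] T. Eiter and T. Lukasiewicz. Causes and explanations in the structural-model approach: Tractable cases. In *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence (UAI)*, pages 146–153, 2002.

[2] M. R. Garey, R. L. Graham, D. S. Johnson, and D. E. Knuth. Complexity results for bandwidth minimization. *SIAM Journal on Applied Mathematics*, 34:477–495, 1978.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[4] M. Hopkins. LAYERWIDTH: Analysis of a new metric for directed acyclic graphs. In *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence (UAI)*, 2003. arXiv:1212.2479.

[5] M. Hopkins. Layerwidth: Analysis of a new metric for directed acyclic graphs. Technical Report R-313, UCLA Cognitive Systems Laboratory, 2003. Cited here as described in [4].
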